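# Three-valued queries for the exact learning of recursive general logic programs

Claude

*Autonomous unpublished manuscript*

## Abstract

A recursive program with negation may agree with all its examples, clause by clause, and yet prove none of them. We show that one kind of query removes this obstacle. The learner asks what the target program concludes when the closed world assumption is *suspended* for some chosen atoms. We consider function-free programs whose predicates are all observable, under Fitting semantics or the well-founded semantics. Any counterexample with $N$ ground target atoms can be turned into an error of extensional coverage with $1+\lceil\log_2N\rceil$ such queries, which is optimal up to an additive constant.

It follows that programs with clauses of bounded size, and with arbitrary recursion through negation, are exactly learnable in polynomial time from these queries and equivalence queries. For propositional programs under the well-founded semantics, only the clauses containing negation need to be short. Propositional programs of polynomial size on $n$ atoms, with clauses of any length, are learnable in time $2^{\tilde O(\sqrt n)}$ with numerical hypotheses. If one-way functions exist, polynomial-time learning under the well-founded semantics is impossible without suspension, even with three literals per body.

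## 1 Introduction

A learner can easily test whether a clause *covers* an example, that is, whether the example is the head of an instance whose body is known to hold. What it needs, however, is a program that *proves* the examples. Martin and Vrain [18] studied the difference between these notions for general logic programs, in which negation may occur in the bodies. The following example is adapted from their paper.

**Example 1.** Let *zero* and *succ* be completely known on $\{0,1,2\}$, and consider

$$
\begin{array}{ll}
C_0:& even(X)\leftarrow zero(X)\\
C_1:& even(X)\leftarrow succ(Y,X),\neg even(Y)\\
C_2:& even(X)\leftarrow succ(X,Y),\neg even(Y).
\end{array}
$$

The program $\{C_0,C_1\}$ is correct. Once $C_2$ is added, $even(1)$ and $even(2)$ wait for each other and stay undefined. Yet $C_2$ is the contrapositive of $C_1$, so every interpretation of *even* that satisfies one satisfies the other. The harmful clause has no false instance.

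Two ways of handling such loops have been proposed:

- The empirical system ICN [18] computes the recursive dependencies between examples and uses them to accept or refuse clauses. This validates a program, but does not guarantee that a general definition is found.
- The interactive approach of MIS [21] and Clint [8] traces an error back to a clause by questioning a teacher. To diagnose a loop, Shapiro [21] needs an additional oracle for a well-founded ordering of the calls.

Martin and Vrain close their paper by asking how dependencies could be used in the interactive setting. We show that their third truth value provides an answer. They use undefined atoms to represent missing knowledge, and we use them to halt the teacher's inference at a chosen point. Comparing two halted inferences reveals a dependency that the hypothesis has and the target lacks. No ordering of the calls is supplied, and the target need not be stratified or have a total model.

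Theorem 1 reduces every semantic error to an error of coverage. Theorems 2 to 4 derive learning algorithms from it. Theorem 5 shows, under hardness assumptions, that neither suspension nor the bound on clauses with negation can be dropped from the polynomial results.

Efficient learning algorithms are known for propositional Horn theories [3], for first-order Horn theories with a bounded number of variables [14], and for narrow classes of recursive definite programs, whose natural extensions are hard [6]. Clausal theories with short clauses are learnable under classical satisfaction [9], which does not distinguish $C_1$ from $C_2$. For general programs, [13] learns from direct observations of the one-step operator, [16] classifies the complexity of fitting examples under the answer set semantics, and [19] studies debugging under the well-founded semantics. We know of no earlier polynomial-time exact learner that observes only final models and allows arbitrary recursion through negation.

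Our queries are closest to value injection in acyclic circuits [2] and to queries with unspecified attributes [11]. Unlike value injection, they show all atoms but cannot force an atom to be false. The dichotomic search is inspired by Shapiro's divide-and-query method [21].

## 2 Semantics

### 2.1 Situations and coverage

Programs have no function symbols other than constants. Predicates are either *basic* or *target* predicates, and only target predicates occur in heads. The complement of a literal $l$ is written $-l$. For a set $I$ of ground literals, $I^+$ is the set of its positive atoms and $I^-=\{a\mid\neg a\in I\}$. If $I^+\cap I^-=\emptyset$, then $I$ is a *three-valued interpretation*.

Given a finite domain containing the constants of the language, $A$ denotes the set of ground target atoms and $N=|A|$.

**Definition 1.** *A* situation *on a finite domain is a triple $K=(B,F,X)$, where $B$ is a three-valued interpretation of the basic atoms and $F\subseteq X\subseteq A$. The atoms of $F$ are* assumed true, *and those of $X\setminus F$ are* suspended. *The situation is* ordinary *if $B$ is total and $F=X=\emptyset$.*

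Assuming $a$ means adding the fact $a\leftarrow$. Suspending $a$ means adding a clause $a\leftarrow u$, where $u$ is undefined. A suspended atom can still be proved, but it cannot fail.

**Remark.** Suppose that each target predicate $q$ has a base clause $q(\bar X)\leftarrow p_q(\bar X)$, with distinct variables $\bar X$ and a basic predicate $p_q$ used nowhere else. Then $F$ and $X$ can be absorbed into the interpretation of the $p_q$. For such programs, a situation is simply a three-valued knowledge base in the sense of [18].

**Definition 2.** *Let $Y$ be a set of ground literals, not necessarily consistent. A clause* covers $a$ from $Y$ *if one of its ground instances has head $a$ and body included in $Y$. We write $c_P(Y)$ for the set of atoms covered from $Y$ by the clauses of a program $P$. A* coverage function *is any map $h$ that assigns, on each domain, a set $h(Y)\subseteq A$ to each $Y$.*

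### 2.2 Fitting semantics and the well-founded semantics

We treat both semantics together. Fix $K=(B,F,X)$. For a set $I$ of target literals and $W\subseteq A$, the set $\ell(I,W)$ of *live* literals is defined as follows:

- for Fitting semantics, it contains all ground literals $l$ such that $-l\notin B\cup I$;
- for the well-founded semantics, the positive target atoms outside $W$ are removed from this set.

**Definition 3.** *Let $h$ be a coverage function. The set $\mathrm{Poss}_h(I,X)$ of* possible *atoms is the limit of*

$$W_0=X,\qquad W_{j+1}=W_j\cup h(\ell(I,W_j)).$$

*The* semantics $M_h(K)$ *is the limit of*

$$I_0=F,\qquad I_{j+1}=I_j\cup h(B\cup I_j)\cup\neg\big(A\setminus \mathrm{Poss}_h(I_j,X)\big).$$

Computing $M_h(K)$ takes $O(N^2)$ evaluations of $h$. When $h=c_P$, we write $\mathrm{Poss}_P$ and $M_P$. In this case $M_P(K)$ is the least fixpoint of the monotone operator

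$$\Phi_{P,X}(I)=F\cup c_P(B\cup I)\cup\neg\big(A\setminus\mathrm{Poss}_P(I,X)\big).$$

With the first choice of $\ell$, the impossible atoms are those whose clauses all have a false body, and $M_P(K)$ is the Fitting model [10]. With the second, they form the greatest unfounded set, and $M_P(K)$ is the well-founded model [23]. Both models are consistent. For an arbitrary $h$, the set $M_h(K)$ may be inconsistent, which then counts as a wrong prediction.

Unless a semantics is named, each statement below holds for both.

## 3 Validation of a hypothesis

### 3.1 Queries

The learner knows the predicates and the semantics, but not the target program $P$.

**Definition 4.** *A* model query *submits a situation $K$ and receives $M_P(K)$. It is* without suspension *if $X=F$.*

*Fix a family $\mathcal K$ of situations, for instance all situations or all ordinary ones. An* equivalence query *submits a hypothesis $h$. It receives a* counterexample, *that is, some $K\in\mathcal K$ with $M_h(K)\ne M_P(K)$, or the information that none exists.* Exact learning *means finding a hypothesis with no counterexample.*

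A model query amounts to $N$ questions about single atoms. The teacher must know how the target behaves on incomplete information, which is more than knowing one intended model. Running times are measured in terms of the largest counterexample received. Equivalence queries can be replaced by random examples $(K,M_P(K))$ when a probably approximately correct (PAC) hypothesis is enough [1].

### 3.2 Semantic errors versus extensional errors

A counterexample concerns the outcome of a whole fixpoint computation. The following errors concern a single application of the clauses.

**Definition 5.** *An* extensional error *of $h$ with respect to $P$ is either*

- *an* excess $(Y,a)$, *where $a\in h(Y)$ and $a\notin c_P(Y)$; or*
- *a* gap $(Y,Z)$, *where $Z\subseteq A$, $h(Y)\cap Z=\emptyset$ and $c_P(Y)\cap Z\ne\emptyset$.*

An excess rules out every clause that covers $a$ from $Y$. A gap shows that some clause covering an atom of $Z$ from $Y$ belongs to the target.

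## 4 Locating a wrong dependency

Suppose that the hypothesis stops at an interpretation $I$, while the target goes further. The learner first suspends every atom that is not false in $I$. If the target does not then stop at $I$, an error can be read from its answer.

If it does stop at $I$, the learner lists these atoms in the order in which the hypothesis found them possible, and suspends only an initial part of the list. At some position, suspending one more atom changes the answer. Suspending an atom that the target already regards as possible would change nothing. The reason given by the hypothesis for that atom is therefore absent from the target.

> **Input:** $h$ and a counterexample $K=(B,F,X)$.
>
> Compute $I=M_h(K)$ with its stages $I_j$. Put $V=A\setminus I^-$ and ask for $J=M_P(B,F,V)$.
>
> 1. If $I\not\subseteq J$, take the least $j$ such that $I_{j+1}\not\subseteq J$.
>    - (a) If some $a\in h(B\cup I_j)$ is not in $J$, return the excess $(B\cup I_j,a)$.
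>    - (b) Otherwise, put $W=\mathrm{Poss}_h(I_j,X)$ and return the gap $(\ell(I_j,W),A\setminus W)$.
> 2. If $I\subsetneq J$, return the gap $(B\cup I,A\setminus I^+)$.
> 3. If $I=J$:
>    - List $V\setminus X$ as $a_1,\dots,a_r$, in order of appearance in the computation of $\mathrm{Poss}_h(I,X)$. Let $Y_i$ be the argument on which $h$ first produced $a_i$ there.
>    - Put $X_i=X\cup\{a_1,\dots,a_i\}$.
>    - By dichotomy, find $i$ such that $M_P(B,F,X_{i-1})\ne I$ and $M_P(B,F,X_i)=I$.
>    - Return the excess $(Y_i,a_i)$.

Figure 1: The diagnosis algorithm

**Theorem 1.** *Let $P$ be a function-free general program, $h$ a coverage function and $K$ a counterexample with $N$ ground target atoms. The algorithm of figure 1 returns an extensional error of $h$ after at most $1+\lceil\log_2N\rceil$ model queries. These queries differ from $K$ only by suspending more atoms.*

*For every $N\ge2$, any deterministic algorithm for this task needs at least $\log_2(N-1)$ model queries in the worst case.*

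The proof is in annex A. The theorem places no restriction on the length of the clauses or on the form of the recursion.

## 5 Application: exact learning

### 5.1 First-order programs

A *bias* is a finite set $\mathcal L$ of candidate clauses, known to contain the target. No clause has to be excluded from it because it might create a loop.

> - $H\leftarrow\mathcal L$
> - While the equivalence query on $H$ returns a counterexample:
>   - obtain an excess $(Y,a)$ by the algorithm of figure 1;
>   - remove from $H$ all the clauses that cover $a$ from $Y$.

Figure 2: The learning algorithm

**Theorem 2.** *Fix a bound on the arities and on the number of variables per clause. Let $\mathcal L$ be a bias of $m\ge2$ clauses, and let the target $P\subseteq\mathcal L$ have $s$ clauses. Let $N$ bound the number of ground target atoms in a counterexample.*

1. *The algorithm of figure 2 exactly learns $P$ and outputs a program included in $\mathcal L$. It uses at most $m-s$ counterexamples and $(m-s)(1+\lceil\log_2N\rceil)$ model queries.*
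2. *If hypotheses may be weighted sets of clauses, $1+(N+1)s\lceil\log_2m\rceil$ counterexamples suffice, with the same number of model queries for each.*

*Both algorithms run in time polynomial in the sizes of $\mathcal L$, of the vocabulary and of the largest domain received.*

The proof is in annex B. If the length of the bodies is also bounded, the set of *all* clauses, up to renaming of variables, has polynomial size in the vocabulary. General programs with clauses of bounded size are therefore exactly learnable in polynomial time.

### 5.2 An example session

In example 1, take $P=\{C_0,C_1\}$ and $H=\{C_0,C_1,C_2\}$. The ordinary situation is a counterexample, with $I=\{even(0)\}$ and $V=A$. All three atoms become possible in the first round, and we list them in increasing order. The dialogue is as follows.

| Suspended atoms | Answer |
|---|---|
| $even(0),even(1),even(2)$ | $\{even(0)\}=I$ |
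| $even(0)$ | $\{even(0),\neg even(1),even(2)\}$ |
| $even(0),even(1)$ | $\{even(0)\}=I$ |

The last two answers give the excess $(\ell(I,\emptyset),even(1))$. The only instance of a clause of $H$ that covers this atom from this set is

$$even(1)\leftarrow succ(1,2),\neg even(2).$$

Thus $C_2$ is removed, although all three answers satisfy it.

### 5.3 Long clauses

From now on programs are propositional, with $n\ge2$ atoms in all and at most $s$ clauses.

**Theorem 3.** *Fix $k$ and consider the well-founded semantics. The programs in which every clause containing a negative literal has at most $k$ body literals are exactly learnable from model and equivalence queries, in time polynomial in $n$ and $s$. The hypotheses are programs of the same form.*

The proof is in annex C. Definite clauses may have any length, so this extends the theorem of Angluin, Frazier and Pitt [3], for definite programs, to programs with negation.

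**Theorem 4.** *Given $k$ and $s$, the programs with at most $k$ literals per body are exactly learnable from model and equivalence queries in time*

$$s^{O(1)}\,n^{O(\sqrt{k\log(ns)})}.$$

*The hypotheses are coverage functions defined by polynomial thresholds. For $s$ polynomial in $n$ and clauses of any length, the time is $2^{\tilde O(\sqrt n)}$.*

The proof is in annex D.

### 5.4 Limits

A class of programs is *predictable* with a given kind of query if the following holds. For every target in the class and every distribution on ordinary situations, a learner using random examples and these queries outputs, with probability $1-\delta$, a circuit that computes $M_P(K)$ with error probability at most $\epsilon$. Its time must be polynomial in $n$, $s$, $1/\epsilon$ and $1/\delta$. Polynomial-time exact learning implies predictability [1].

**Theorem 5.** *Assume that there are one-way functions secure against polynomial-size circuits.*

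1. *Under the well-founded semantics, programs with at most three literals per body are not predictable with model queries without suspension.*
2. *Under Fitting semantics, if programs with at most two literals per body are predictable with model queries without suspension, then DNF formulas are PAC-learnable in polynomial time without queries.*
3. *Under either semantics, the same conclusion about DNF follows if nonrecursive programs with at most one negative literal per clause, and clauses of any length, are predictable with arbitrary model queries.*

The proof is in annex E. In parts 1 and 2 the learner may still assume target atoms true and leave basic atoms undefined. Learning DNF is hard under assumptions on random satisfiability [7] or on learning with errors [24]. Writing the target atoms as $q(c_1),q(c_2),\dots$ shows that these limits already apply to a single target predicate with constants.

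## 6 Conclusion

When the closed world assumption can be suspended, logarithmically many queries suffice to pass from a failure of proof to a failure of coverage. Methods designed for nonrecursive or Horn concepts then apply to general programs, under both usual three-valued semantics. For short clauses this gives polynomial-time exact learning, which under the stated hardness assumptions is impossible without suspension.

Two questions remain. Our algorithms need all predicates to be observable, so they do not address predicate invention. Also, the hard programs in parts 1 and 2 of theorem 5 leave some atoms undefined. We do not know whether suspension is still needed when the target has a total model for every total $B$ and every set of assumed facts.

## A Proof of theorem 1

Fix $B$ and $F$, and write $M_P(X)$ for $M_P(B,F,X)$. Since $c_P$ is monotone, definition 3 gives two facts.

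- **(F1)** $\mathrm{Poss}_P(I,X)$ is the least $W\supseteq X$ such that $c_P(\ell(I,W))\subseteq W$. It grows with $X$ and shrinks when $I$ grows.
- **(F2)** If $X\subseteq X'$, then $\Phi_{P,X'}(I)\subseteq\Phi_{P,X}(I)$ for all $I$. Hence $M_P(X')\subseteq M_P(X)$.

**Lemma 1.** *Suppose that $I=M_P(V)$ and $V=A\setminus I^-$. For $F\subseteq X'\subseteq V$, we have $M_P(X')=I$ if and only if $\mathrm{Poss}_P(I,X')=V$.*

*Proof.* By (F2), $I\subseteq M_P(X')$. As $M_P(X')$ is the least fixpoint of $\Phi_{P,X'}$, equality holds exactly when $I$ is a fixpoint of this operator. The positive part of $\Phi_{P,X'}(I)$ does not depend on $X'$, so it equals $I^+$. The negative part equals $I^-$ exactly when $\mathrm{Poss}_P(I,X')=V$. ∎

**Correctness.** The atoms of $X$ are always possible, so $F\subseteq X\subseteq V$ and the first query is legal.

*Case 1.* Since $I_0=F\subseteq J$, the index $j$ exists and $I_j\subseteq J$.

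In case (a), $c_P(B\cup I_j)\subseteq c_P(B\cup J)\subseteq J^+$, whereas $a\notin J^+$. The output is an excess.

In case (b), there is an atom $a\notin W$ with $\neg a\notin J$. Put $Y=\ell(I_j,W)$. We have $h(Y)\subseteq W$, since $W$ is the limit of its sequence. We also have $V\subseteq W$, since $A\setminus W\subseteq I^-$. Suppose that $c_P(Y)\subseteq W$. Then (F1) gives

$$\mathrm{Poss}_P(J,V)\subseteq\mathrm{Poss}_P(I_j,V)\subseteq W.$$

This implies $\neg a\in J$, a contradiction. Hence $c_P(Y)$ meets $A\setminus W$, and the output is a gap.

*Case 2.* No atom of $V$ is false in $J$, so $J^-\subseteq I^-$. Let $J_0=F,J_1,\dots$ be the stages of $J$, and take the least $j$ with $J_{j+1}\not\subseteq I$. Any literal of $J_{j+1}\setminus I$ is positive and belongs to $c_P(B\cup J_j)\subseteq c_P(B\cup I)$. On the other hand, $h(B\cup I)\subseteq I^+$, since $I$ is the limit of its sequence. The output is a gap.

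*Case 3.* As $I$ is the limit of its sequence, $A\setminus\mathrm{Poss}_h(I,X)\subseteq I^-$. Every atom of $V\setminus X$ therefore appears in the computation of $\mathrm{Poss}_h(I,X)$, and the list is well defined.

If $a_i$ first appears in $W_{j+1}$, then $Y_i=\ell(I,W_j)$ and $W_j\cap V\subseteq X_{i-1}$. Atoms outside $V$ are false in $I$ and are never live, so

$$Y_i=\ell(I,W_j\cap V)\subseteq\ell(I,X_{i-1}).\tag{1}$$

We have $M_P(X_0)\ne I$, because $K$ is a counterexample, and $M_P(X_r)=J=I$. The dichotomy finds the required $i$ with at most $\lceil\log_2r\rceil$ queries.

Suppose that $a_i\in c_P(Y_i)$. By (1), $a_i\in\mathrm{Poss}_P(I,X_{i-1})$. By (F1), it follows that

$$\mathrm{Poss}_P(I,X_{i-1})=\mathrm{Poss}_P(I,X_i).$$

Lemma 1 says that the right side equals $V$ and the left side does not. Hence $a_i\notin c_P(Y_i)$, and the output is an excess.

**Lower bound.** Take target atoms $b,a_1,\dots,a_{N-1}$. Let $H$ consist of all the clauses $b\leftarrow\neg a_i$ and $a_i\leftarrow\neg b$. Let $P_j$ be $H$ without $a_j\leftarrow\neg b$. With $F=X=\emptyset$, $H$ leaves every atom undefined and $P_j$ makes $a_j$ false, so this situation is a counterexample for every $j$. Any extensional error of $H$ with respect to $P_j$ is an excess on $a_j$, and thus identifies $j$.

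A query has at most two possible answers as $j$ varies.

- If $a_j\notin X$, then $b$ is true. Each $a_i$ is true if it is in $F$, undefined if it is in $X\setminus F$, and false otherwise.
- If $a_j\in X$, the missing clause could matter only by proving $a_j$ after $b$ has failed. But $b$ fails only after all the $a_i$ are true. The answer is therefore the one given by $H$.

Distinguishing the $N-1$ targets requires at least $\log_2(N-1)$ queries. ∎

## B Proof of theorem 2

The bounds on arities and variables make all groundings polynomial in size. Coverage and semantics can therefore be computed in polynomial time.

**Proof of 1.** We follow Valiant's elimination method [22], with the invariant $P\subseteq H$. The invariant gives $c_P(Y)\subseteq c_H(Y)$ for all $Y$, so there are no gaps and theorem 1 returns an excess. At least one clause of $H$ is then removed, and no clause of $P$ is. This can happen at most $m-s$ times.

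**Proof of 2.** We adapt Winnow [17]. Every clause of $\mathcal L$ starts with weight 1. Put $a\in h(Y)$ when the clauses covering $a$ from $Y$ have total weight at least $m$.

- After an excess $(Y,a)$, set the weights of these clauses to 0. None belongs to $P$, and the total weight falls by at least $m$.
- After a gap $(Y,Z)$, double the weight of every clause covering an atom of $Z$ from $Y$. Each had weight less than $m$, and at least one belongs to $P$. The total weight rises by less than $Nm$.

Each clause of $P$ is doubled at most $\lceil\log_2m\rceil$ times, so there are at most $s\lceil\log_2m\rceil$ gaps. The total weight starts at $m$ and stays nonnegative, so there are at most $1+Ns\lceil\log_2m\rceil$ excesses. ∎

## C Proof of theorem 3

Write $P=D\cup R$, where $D$ consists of the definite clauses. We use the following result [3]. A Horn formula with $s$ clauses on $n$ variables is exactly learnable in polynomial time from equivalence queries on Horn formulas and from queries asking whether an assignment is a model. We identify an assignment with its set of true atoms.

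**Lemma 2.** *Let $D'$ be a set of definite clauses with target heads, classically entailed by $D$. Then $P$ and $P'=P\cup D'$ have the same well-founded model in every situation.*

*Proof.* Let $M$ be either of the two models, and put $V=A\setminus M^-$ and $W=\mathrm{Poss}_P(M,X)$. In both cases $W\subseteq V$. The positive atoms of $\ell(M,W)$ are thus those of $W$ together with the basic atoms that are not false. By (F1) they form a model of $D$, hence of $D'$. Therefore $\mathrm{Poss}_{P'}(M,X)=W$. Since $M$ is a fixpoint for one of the two programs, $W=V$.

Likewise, $B^+\cup M^+$ is a model of $D$, hence of $D'$, so $c_{P'}(B\cup M)\subseteq M^+$. Both $\Phi_{P,X}(M)$ and $\Phi_{P',X}(M)$ are therefore included in $M$. It follows that each of the two least fixpoints is included in the other. ∎

**Closures.** Let $S$ be a set of atoms. Make the basic atoms of $S$ true and the others undefined, and take $F=S\cap A$ and $X=A$. No negative literal ever becomes true, so no clause of $R$ proves anything. One model query thus gives the least model of $D$ containing $S$. In particular, it tells whether $S$ is a model of $D$.

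**The learner.** Let $R'$ initially contain all clauses with at most $k$ body literals, at least one of them negative. We maintain $R\subseteq R'$ and run the algorithm of [3] with target $D$.

When it proposes a formula $D'$, compute the closure of each body in $D'$. If one of these closures violates $D'$, return it as a counterexample. Otherwise $D'$ is definite and entailed by $D$. Its clauses with basic heads are then tautologies and can be discarded.

Submit $H=D'\cup R'$ to the teacher, and stop if it is accepted. Otherwise run figure 1. By lemma 2, the answers are also those of $P'=P\cup D'$, so we obtain an extensional error with respect to $P'$.

- For an excess $(Y,a)$, the clauses of $H$ covering $a$ from $Y$ lie in $R'\setminus R$. Remove them and submit the new $H$.
- For a gap $(Y,Z)$, we have $Z=A\setminus Y^+$. This is immediate in case 2. In case 1(b), the sets $\mathrm{Poss}_H(I_j,X)$ decrease with $j$, so $W$ is disjoint from $I_j^-$ and $Y^+\cap A=W$. Consequently $Y^+$ is a model of $D'$. The clause witnessing the gap lies in $P'\setminus H\subseteq D$, so $Y^+$ is not a model of $D$. Return $Y^+$ as a counterexample to $D'$.

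There are $n^{O(k)}$ removals, and the algorithm of [3] receives only polynomially many valid counterexamples. The teacher therefore accepts after polynomial time. ∎

## D Proof of theorem 4

We use polynomial representations, as in [15]. By [5], for $0<\eta<1/2$, the conjunction of at most $k$ bits is approximated within $\eta$, at every Boolean point, by a multilinear polynomial of degree $O(\sqrt{k\log(1/\eta)})$. Take $\eta=1/(4ns)$, let $d$ be this degree bound, and put $\gamma=1/(4n)$.

Represent a set $Y$ of literals by $2n$ bits. For each target atom $a$, let $f_a$ be the sum of the polynomials approximating the bodies of its clauses. Then:

- if $a\notin c_P(Y)$, we have $f_a(Y)\le s\eta=\gamma$;
- if $c_P(Y)$ meets $Z$, we have $\sum_{a\in Z}f_a(Y)\ge1-s\eta\ge3/4$.

Let $f$ be the vector of all coefficients of the $f_a$ on monomials of degree at most $d$. Its dimension is $\Delta\le n(2n+1)^d$. Each approximating polynomial is bounded by 2 on the cube, so by inclusion-exclusion its coefficients have absolute value at most $2^{d+1}$. Hence $\|f\|^2\le\Delta s^24^{d+1}$.

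The learner keeps a coefficient vector $g$, initially zero, and uses

$$h(Y)=\{a\mid g_a(Y)\ge2\gamma\}.$$

An excess gives $g_a(Y)-f_a(Y)\ge\gamma$. A gap gives

$$\sum_{a\in Z}\big(f_a(Y)-g_a(Y)\big)\ge\frac34-2n\gamma=\frac14\ge\gamma.$$

In both cases, the values of the monomials at $Y$ give a known vector $v\in\{-1,0,1\}^\Delta$ with $\langle f-g,v\rangle\ge\gamma$. Apply the perceptron update $g\leftarrow g+(\gamma/\Delta)v$. It decreases $\|f-g\|^2$ by at least

$$\frac{2\gamma^2}{\Delta}-\frac{\gamma^2\|v\|^2}{\Delta^2}\ge\frac{\gamma^2}{\Delta}.$$

There are thus at most $\Delta^2s^24^{d+1}/\gamma^2=s^2n^{O(d)}$ counterexamples. All coefficients of $g$ are integer multiples of $\gamma/\Delta$, so each round can be carried out exactly within the stated time. The last assertion follows from $k\le2n$. ∎

## E Proof of theorem 5

The assumption yields pseudorandom functions, and signature schemes with deterministic signing that are unforgeable under chosen-message attack, both secure against polynomial-size circuits [12, 20].

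We write circuits with one input gate for each literal and with binary AND and OR gates. The *clauses of a circuit* are:

- $g\leftarrow l$ for an input gate;
- $g\leftarrow g',g''$ for an AND gate;
- $g\leftarrow g'$ and $g\leftarrow g''$ for an OR gate.

**Proof of 1.** Let $f$ be a pseudorandom Boolean function of the basic atoms $x_1,\dots,x_r$. Take a circuit for $f$ with output $o$, padded so that the names of its gates do not depend on the key. The target atoms are the gates and one further atom $b$.

The program contains the clauses of the circuit, each with $\neg b$ added to its body. For every $i$ and every gate $g$, it also contains

$$o\leftarrow x_i,\neg x_i,\neg b,\qquad g\leftarrow o,\neg b,\qquad b\leftarrow\neg o,\qquad b\leftarrow g.$$

Consider a query with $X=F$.

- If $F\ne\emptyset$, then $b$ is true and every clause for a gate has a false body. The gates in $F$ are true and the others are false.
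- Suppose that $F=\emptyset$, and that either some $x_i$ is undefined or $f(x)=1$. At $I=\emptyset$, the atom $o$ is possible, so all atoms are possible. No body is true. The model leaves every target atom undefined.
- Suppose that $F=\emptyset$, $B$ is total and $f(x)=0$. At $I=\emptyset$, the possible atoms are $b$ and the gates of value 1. So $o$ becomes false, then $b$ becomes true, and then all gates become false.

Every example and query can thus be simulated with at most one evaluation of $f$. Conversely, the model of an ordinary situation determines $f(x)$. A predictor run on the uniform distribution with $\epsilon=\delta=1/10$ would guess $f$ at a fresh point with probability at least $0.81$. For a random function, this probability exceeds $1/2$ only negligibly. This contradicts pseudorandomness.

**Proof of 2 and 3.** We use the signature method of Angluin and Kharitonov [4]. Let $\varphi=t_1\vee\dots\vee t_s$ be an unknown DNF in $x_1,\dots,x_r$. By introducing variables for negated literals and repeating terms, we may assume that it is monotone and has exactly $s$ terms, with $s$ known.

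Generate signature keys with security parameter at least $r+s+1/\epsilon+1/\delta$. The basic atoms are the bits $z=(x,\sigma)$ of a message and a signature. Let $G$ contain the clauses of a circuit whose output $o$ means that verification fails, together with

$$bad\leftarrow o,\qquad bad\leftarrow z_i,\neg z_i\quad\text{for every }i.$$

The program $G$ is independent of $\varphi$. If $bad$ is false in some situation, then $B$ is total, because of the last clauses. By induction along the circuit, no gate of value 1 is false, whatever $F$ and $X$ are. Hence $\sigma$ is a valid signature of $x$.

The two programs below extend $G$ without adding clauses for its atoms, so these atoms keep the values given by $G$. Neither program has a cycle of positive dependencies, so the two semantics agree on them.

*The program for 2.* Add the following clauses for each $j$:

$$a_j\leftarrow\neg x_i,\neg b\quad(x_i\in t_j),\qquad a_j\leftarrow bad,\neg b,\qquad b\leftarrow a_j,\qquad b\leftarrow\neg a_j.$$

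Consider a query with $X=F$. If $F$ contains $b$ or some $a_j$, then $b$ is true, the $a_j$ in $F$ are true, and the other $a_j$ are false. Otherwise there are two cases.

- If $bad$ is false and $\varphi(x)=1$, all the clauses of some $a_j$ have a false first literal. This $a_j$ fails, $b$ becomes true, and all the $a_j$ fail.
- If $bad$ is not false, or $\varphi(x)=0$, every $a_j$ has a clause whose first literal is not false. Then $b$ and all the $a_j$ stay undefined.

*The program for 3.* Add instead

$$q\leftarrow t_j,\neg bad\quad(1\le j\le s),\qquad q\leftarrow bad,\neg bad.$$

Consider an arbitrary query. If $bad$ is true, the value of $q$ depends only on $F$ and $X$. If $bad$ is undefined, $q$ is true when $q\in F$ and undefined otherwise. If $bad$ is false, the value of $q$ is determined by $F$, $X$ and $\varphi(x)$.

*The simulation.* For both programs, an allowed query can be answered without knowing $\varphi$, unless it contains a validly signed $x$. In that case $\varphi(x)$ is enough. Moreover, the model of the ordinary situation of a validly signed $x$ determines $\varphi(x)$.

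Given random examples $(x,\varphi(x))$, sign each $x$ and pass the resulting situation and its model to the predictor. Answer its queries from the labels already seen. Abort if a query contains a valid signature of a new message.

Such a query is a forgery, so its probability is negligible, uniformly in $\varphi$ and in the distribution. Otherwise, fixing a suitable sequence of labelled examples would give a polynomial-size forger. Apart from this event the simulation is exact.

Finally, classify a new $x$ by signing it and reading $\varphi(x)$ from the predicted model. This learns $\varphi$ in polynomial time from random examples alone. ∎
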